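# The Exact Capacity Exponent of a Sketch Memory Layer for Gaussian Fuzzy Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch based memory layer hashes a query to $k$ of its $M$ cells and returns the sum of their contents. We ask how many random bits $N$ one such layer can recall when the keys are Gaussian and each query carries Gaussian noise of constant relative size $\epsilon$. For polynomial $k$ and $M$ we find the exponent of the capacity. It has two phases, and in the second the capacity is a weighted geometric mean of $M$ and $k$.

One construction attains this exponent. Above it, recall is no better than guessing in each of three models:

1. Balanced hash functions read orthogonal subspaces, the sum has $N^{o(1)}$ bits, and an arbitrary decoder sees the sum but not the query.
2. Hash functions read nearly orthogonal subspaces, cells hold arbitrary reals, and the readout is linear with squared loss.
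3. The router is arbitrary and may have $o(N)$ learned bits, the weights have norm $N^{o(1)}$, and the readout is linear with squared loss.

In these models a memory of size $N^{1+o(1)}$ must read $N^{1-o(1)}$ cells. Known near neighbor data structures of that size read only $N^{\epsilon^2+o(1)}$.

## 1 Introduction

A memory layer lets a network own many more parameters than it uses on any one input (Lample et al., 2019; Cheng et al., 2026). The hope is that the number of stored facts grows with the total size, while the cost grows only with the active part. For exact keys, hash tables deliver this. For noisy keys, two queries for the same fact may activate different cells.

Panigrahy, Wang and Zaheer (2021) single out this difficulty as the *fuzzy key-value lookup* problem. Their layer, SketchMem, adds up the cells selected by $k$ locality sensitive hash (LSH) functions, and they bound the memory it needs by $N^{1+O(\epsilon)}$. Could more lookups, better hash functions, cleverer cell contents or a more powerful decoder remove the polynomial overhead? We study this question for random keys and random noise.

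**Problem 1.1** (Gaussian fuzzy key-value lookups)**.** *Fix $\epsilon\in(0,1)$ and let $\alpha=\sqrt{1-\epsilon^2}$. The data are independent standard Gaussian keys $x_1,\dots,x_N\in\mathbb R^d$ and independent uniform values $y_i\in\{\pm1\}$. A query is $q=\alpha x_I+\epsilon g$, with $I$ uniform in $[N]$ and $g$ a fresh standard Gaussian. The answer is $y_I$.*

Write $k=N^{\kappa+o(1)}$ and $M/k=N^{b+o(1)}$, with constants $\kappa\ge0$ and $b>0$. Put $\kappa^*=\alpha^2\epsilon^2b/(1+\alpha^2)^2$ and

$$
c=\begin{cases}(\alpha\sqrt b+\epsilon\sqrt\kappa)^2-\kappa,&\kappa\le\kappa^*,\\[3pt] \kappa+\dfrac{2\alpha^2}{1+\alpha^2}\,b,&\kappa\ge\kappa^*.\end{cases}\tag{1}
$$

If $c>1$, $\kappa>0$ and $d\ge\ln^{10}N$, one layer with suitable hash functions solves Problem 1.1 with vanishing error (Claim 3.5). If $c<1$, the layer does no better than guessing in each of the following models.

| Claim | Addressing | Cell contents | Readout |
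|---|---|---|---|
| 3.2 | balanced hash functions on orthogonal subspaces | arbitrary, with a sum of $N^{o(1)}$ bits | any function of the sum, the keys and $I$ |
| 3.3 | hash functions on nearly orthogonal subspaces | arbitrary reals | linear, squared loss |
| 3.4 | any router with $o(N)$ learned bits | norm $N^{o(1)}$ | linear, squared loss |

The construction lies in all three models, in the first provided $d\ge k\ln^6N$. So each bound is tight in the exponent. Three consequences hold in these models.

**Summing the lookups has a polynomial price.** The data structure of Andoni et al. (2017), which inspects its cells separately, achieves $(\alpha\sqrt b+\epsilon\sqrt\kappa)^2=1$ for $\kappa\le\epsilon^2$. In the first phase of (1), the sum loses a factor $k$ of capacity against it.

**Capacity is eventually a geometric mean.** In the second phase the threshold is
$$N=M^{2\alpha^2/(1+\alpha^2)}\,k^{\epsilon^2/(1+\alpha^2)}.$$
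The two exponents add up to one.

**A near-linear memory cannot be sparse.** If $M=N^{1+o(1)}$, then $c<1$ for every $\kappa<1$, however small the constant $\epsilon$ is.

Claim 3.2 is the main technical result. It is a tight bound for polynomially many lookups that places no restriction on how the cells are computed or how their sum is decoded. Sec. 2 fixes the models, Sec. 3 gives the guarantees, and Sec. 4 discusses earlier work.

## 2 Architecture

The layer has $k$ tables of $m=M/k$ buckets. Table $t$ uses a hash function $h_t(q)=H_t(W_tq)$, where $W_t$ has orthonormal rows and $H_t$ is any measurable map into $[m]$. Hash functions are chosen independently of the data. We identify a bucket $B$ with the set of queries sent to it. Its content $z_B$ may depend on all the data. The layer returns the *sketch*
$$S(q)=\sum_{B\ni q}z_B,$$
which has one term per table. The sketching matrices of SketchMem can be absorbed into the cells. So can a linear output layer, which makes the cells scalars.

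**Coherence and balance.** The *coherence* of the hash functions is $\lambda=\max_{t\ne t'}\|W_tW_{t'}^\top\|$. Independent random $W_t$ with $d'$ rows have $\lambda=O(\sqrt{(d'+\log k)/d})$ with high probability. In particular, random hyperplane LSH has $\lambda=o(1)$ when $d=\omega(\log N)$. Let $\mu$ be the standard Gaussian measure. The hash functions are *balanced* if every bucket has $\mu(B)\ge N^{-o(1)}/m$. Buckets of measure zero are always discarded.

**Routers.** More generally, a *router* is a list $\phi_1,\dots,\phi_M\in L^2(\mu)$ of which at most $k$ are nonzero at any query. Its output is $\sum_jz_j\phi_j(q)$, and the *norm* of $z$ is $(\sum_jz_j^2\|\phi_j\|_2^2)^{1/2}$. This covers gated top-$k$ lookups preceded by any network.

**Notation.** The squared loss of a real output $f$ is
$$\mathcal L=\frac1N\sum_i\mathbb E_g\big(f(\alpha x_i+\epsilon g)-y_i\big)^2 .$$
The zero function has loss $1$. Let $T\phi(x)=\mathbb E_g\phi(\alpha x+\epsilon g)$. Write $\nu_x(B)=T1_B(x)$ for the probability that a query for $x$ reads $B$, and $\nu_i=\nu_{x_i}$. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto polynomials of degree at most $r$. It maps functions of $W_tg$ to functions of $W_tg$.

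We use three standard consequences of Gaussian hypercontractivity and the Hermite expansion (O'Donnell, 2014, Chapters 9–11).

- **(G1)** $\|T\phi\|_{1+\theta}\le\|\phi\|_{1+\alpha^2\theta}$ for $\theta>0$.
- **(G2)** For $0<\eta\le1$, $\|\Pi\phi\|_2\le\eta^{-r/2}\|\phi\|_{1+\eta}$ and $\|\Pi\phi\|_{1+1/\eta}\le\eta^{-r/2}\|\Pi\phi\|_2$.
- **(G3)** Let $u,v$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\lambda$. Then $|\mathbb E\phi(u)\psi(v)|\le\|\phi\|_{1+\lambda}\|\psi\|_{1+\lambda}$. If $\Pi\phi=0$, the left side is also at most $\lambda^r\|\phi\|_2\|\psi\|_2$.

When $\lambda=o(1)$, we let $r$ be the least positive integer with $k\lambda^r\le1/2$, and $\eta=r/\ln N$. Then $\eta=o(1)$ and $\eta^{-r}=N^{o(1)}$. By (G3), whenever $\Pi\phi_t=0$ for all $t$,

$$
\frac12\sum_t\|\phi_t\|_2^2\le\mathbb E_g\Big(\sum_t\phi_t(W_tg)\Big)^2\le\frac32\sum_t\|\phi_t\|_2^2.\tag{2}
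$$

## 3 Formal Guarantees for Fuzzy Key-Value Lookups

All three lower bounds use the condition $c<1$ only through the next estimate. Throughout, $N$ is large.

**Claim 3.1.** *Suppose $c<1$. There are constants $\theta\in(0,1]$, $a\in(0,1)$ and $\delta>0$ such that any $M$ sets covering no point more than $k$ times satisfy*
$$\sum_B\mu(B)^a\le km^{1-a}\le N^{\theta-4\delta}.\tag{3}$$
*Moreover, let $\psi\ge0$ vanish outside $B$, with $\|\psi\|_2^2\le\mu(B)$. Then*
$$\mathbb E(T\psi)^{1+\theta}\le\mu(B)^{a+\theta},\tag{4}$$
$$\mathbb E\big[T\psi;\ T\psi>N\mu(B)\big]\le N^{-\theta}\mu(B)^a,\qquad \mathbb E\big[(T\psi)^2;\ T\psi\le N\mu(B)\big]\le N^{1-\theta}\mu(B)^{1+a}.\tag{5}$$

*Proof.* Put $a=(1-\alpha^2\theta^2)/(1+\alpha^2\theta)$ and consider
$$\frac{\kappa+(1-a)b}{\theta}=\frac\kappa\theta+\frac{\alpha^2(1+\theta)b}{1+\alpha^2\theta}.$$
If $\kappa\ge\kappa^*$, this equals $c$ at $\theta=1$. If $0<\kappa<\kappa^*$, it equals $c$ at $\theta=\sqrt\kappa/(\alpha\epsilon\sqrt b-\alpha^2\sqrt\kappa)\in(0,1)$. If $\kappa=0$, it tends to $c$ as $\theta\to0$. So some $\theta$ has $\kappa+(1-a)b<\theta$, which gives the second inequality in (3). The first follows from $\sum_B\mu(B)\le k$ and concavity.

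With $p=1+\alpha^2\theta\le2$, (G1) and Hölder's inequality give $\|T\psi\|_{1+\theta}\le\|\psi\|_p\le\mu(B)^{1/p}$. Since $(1+\theta)/p=a+\theta$, this is (4). Comparing each integrand in (5) with $(T\psi)^{1+\theta}$ gives (5). □

We first allow arbitrary cell contents and arbitrary decoding. Fixed-point vectors under addition are an example of the group in the next claim.

**Claim 3.2.** *Suppose $c<1$, and the hash functions are balanced with $\lambda=0$. Let the cells be arbitrary functions of the data, with values in an abelian group of order at most $2^w$, where $w=N^{o(1)}$. Consider a decoder that receives $S(q)$, all the keys, the index $I$, and $o(N)$ further bits computed from the data, but not $q$. It outputs $y_I$ with probability at most $1/2+o(1)$.*

*Proof sketch.* We simulate the sketch from $o(N)$ recorded bits. Query noise makes the sketch fluctuate, and we show that these fluctuations hide a small extra noise term built from a key that is *not* in the data. Measured against that extra noise, the contents of all the cells are well predicted, on average, by a small sample of cells. We correct the prediction errors by sampling a few of them and adding each many times. This is exact to first order, and the noise hides the second-order error. App. A has the full proof. □

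The next claim allows low dimension and unlimited precision. It applies to SketchMem with random hyperplanes and a linear output layer, under any training method.

**Claim 3.3.** *Suppose $c<1$ and $\lambda=o(1)$. Then $\mathbb E\min_z\mathcal L\ge1-o(1)$, where the minimum is over all real cell contents.*

*Proof.* Fix the keys and work in $L^2([N]\times\mathbb R^d)$, with $i$ uniform and $g$ Gaussian. Let $\Pi$ act on $g$. Let $V_t$ be spanned by the functions $1_B(\alpha x_i+\epsilon g)$ for $B$ in table $t$, and let $V=\sum_tV_t$. Write $P_V$ for the projection onto $V$.

The target $y(i,g)=y_i$ lies in the range of $\Pi$, and its covariance operator over the random values is at most $\Pi/N$. Hence
$$\mathbb E_y\min_z\mathcal L=1-\mathbb E_y\|P_Vy\|^2\ge1-\operatorname{tr}(P_V\Pi)/N .$$

*Cancellation between tables gains only a constant.* Put $\rho_t=\operatorname{tr}(P_{V_t}\Pi)$. Let $V_t'\subseteq V_t$ be spanned by the eigenvectors of $P_{V_t}\Pi$ on $V_t$ with eigenvalue at most $1/2$. Its codimension in $V_t$ is at most $2\rho_t$. For $f_t\in V_t'$, applying (2) for each $i$ gives
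$$\Big\|\sum_tf_t\Big\|^2\ge\Big\|\sum_t(1-\Pi)f_t\Big\|^2\ge\frac14\sum_t\|f_t\|^2 .$$
So the summation map from $\bigoplus_tV'_t$ onto $V'=\sum_tV_t'$ has all singular values at least $1/2$. This means $P_{V'}\preceq4\sum_tP_{V_t'}$. Each remaining dimension of $V$ adds at most one to the trace, so $\operatorname{tr}(P_V\Pi)\le6\sum_t\rho_t$.

*Single tables.* The buckets of a table give an orthogonal basis of $V_t$. Use (G2) and the inequality $\nu^{2/(1+\eta)}\le M^{2\eta}(\nu^2+\nu/M)$ for $\nu\in[0,1]$. We get
$$\sum_t\rho_t\le\eta^{-r}\sum_B\frac{\sum_i\nu_i(B)^{2/(1+\eta)}}{\sum_i\nu_i(B)}\le N^{o(1)}\Big(1+\sum_B\frac{\sum_i\nu_i(B)^2}{\sum_i\nu_i(B)}\Big).$$

Fix $B$, drop it from the notation, and let $Z=\sum_{i\ge2}\nu_i$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centered $X_i$ and $1\le p\le2$. With (4) and $\mathbb E\nu_i=\mu$, it gives $\Pr[Z<N\mu/4]=O(N^{-\theta}\mu^{a-1})$. Also,
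$$\frac{\nu_1}{\nu_1+Z}\le\Big(\frac{4\nu_1}{N\mu}\Big)^\theta+1[Z<N\mu/4].$$
Multiplying by $N\nu_1$ and taking expectations yields $\mathbb E[\sum_i\nu_i^2/\sum_i\nu_i]=O(N^{1-\theta}\mu^a)$. By (3), $\mathbb E\operatorname{tr}(P_V\Pi)\le N^{1-4\delta+o(1)}$. □

If the weights are moderate, the addressing may be arbitrary and even learned.

**Claim 3.4.** *Suppose $c<1$. Fix a family of $2^{o(N)}$ routers and a bound $R=N^{o(1)}$. With probability $1-o(1)$, every router in the family and every $z$ of norm at most $R$ have $\mathcal L\ge1-o(1)$.*

*Proof.* Fix a router and rescale it so that $\|\phi_j\|_2=1$. Let $B_j=\{\phi_j\ne0\}$, $\mu_j=\mu(B_j)$, $\psi_j=\sqrt{\mu_j}\,|\phi_j|$ and $A_j=\{T\psi_j>N\mu_j\}$. Call a key-query pair $(x,q)$ *good* if no $j$ has both $x\in A_j$ and $q\in B_j$.

By (4), $\mu(A_j)\le\mu_j^{a+\theta}/(N\mu_j)^{1+\theta}$. Therefore
$$\Pr[x\in A_j,\ q\in B_j]\le\|T1_{B_j}\|_{1+\theta}\,\mu(A_j)^{\theta/(1+\theta)}\le N^{-\theta}\mu_j^a .$$
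Let $p_i=\Pr[\text{good}\mid x_i]$ and $u_i=\mathbb E[\phi(q)1_{\rm good}\mid x_i]\in\mathbb R^M$. By (3), $\mathbb Ep_i\ge1-N^{-4\delta}$. Coordinate $j$ of $u_i$ vanishes when $x_i\in A_j$, so (5) and (3) give $\mathbb E\|u_i\|^2\le N^{1-4\delta}$.

By Jensen's inequality, the loss on key $i$ is at least $(y_ip_i-\langle z,u_i\rangle)^2$. Clipping the inner product to $[-1,1]$ can only reduce this. So every admissible $z$ has
$$\mathcal L\ge D:=\inf_{\|z\|\le R}\frac1N\sum_i\big(p_i^2-2y_ip_i\operatorname{clip}\langle z,u_i\rangle\big).$$
The contraction principle for Rademacher averages removes the 1-Lipschitz maps $p_i\operatorname{clip}(\cdot)$ and gives
$$\mathbb ED\ge1-2N^{-4\delta}-\frac{2R}{N}\,\mathbb E\Big\|\sum_iy_iu_i\Big\|\ge1-2N^{-4\delta}-2RN^{-2\delta}.$$
One key-value pair changes $D$ by at most $5/N$. McDiarmid's inequality gives $\Pr[D<\mathbb ED-v]\le e^{-2Nv^2/25}$. A union bound over the family, with $v\to0$ slowly, finishes the proof. □

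Gradient flow on the rescaled weights, run from zero for time $\tau$, satisfies $\|z\|^2\le\tau\int_0^\tau\|\nabla\mathcal L\|^2\le\tau$. So Claim 3.4 covers every memory trained in this way for time $N^{o(1)}$.

We now match the three lower bounds.

**Claim 3.5.** *Suppose $c>1$, $\kappa>0$ and $d\ge\ln^{10}N$. There are balanced hash functions with $\lambda=o(1)$, and real cell contents, such that*
$$\mathbb E\mathcal L=o(1)\qquad\text{and}\qquad\mathbb E\sum_B\mu(B)z_B^2=o(1).$$
*If $d\ge k\ln^6N$, one can take $\lambda=0$. A sketch of $O(\log N)$ bits suffices to recover $y_I$ with probability $1-o(1)$.*

*Proof.* For $\beta>0$ put $s=(\alpha\sqrt b+\epsilon\sqrt\beta)^2$. At $\beta=\min(\kappa,\kappa^*)$, the quantity $\kappa-2\beta+s$ equals $c$. Taking $\beta$ slightly smaller, we obtain
$$\beta<\kappa,\qquad\beta<s,\qquad\kappa-2\beta+s>1.\tag{6}$$

*Hash functions.* Let $d'=\lfloor\ln^6N\rfloor$. A random choice gives unit vectors $u_1,\dots,u_{m-1}\in\mathbb R^{d'}$ with $|\langle u_j,u_l\rangle|\le\ln^{-2}N$. It also gives matrices $W_t$ with $d'$ rows and $\lambda\le\ln^{-2}N$. If $d\ge kd'$, use disjoint coordinate blocks instead. At these correlations, (G3) says that two events of probability $N^{-O(1)}$ have joint probability at most $1+o(1)$ times the product of their probabilities.

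Choose $\ell$ with Gaussian tail probability $1/(4m)$, and define subsets of $\mathbb R^{d'}$ by
$$C_j=\{v:\langle u_j,v\rangle\ge\ell\},\qquad B_j=C_j\setminus\bigcup_{l\ne j}C_l,$$
$$A_j=\{v:\langle u_j,v\rangle\ge\alpha\ell+\epsilon\sqrt{2\beta\ln N}\}.$$
Every $H_t$ has the buckets $B_j$ and one more bucket for all remaining points. Passing from $C_j$ to $B_j$ removes at most a fraction $1/4+o(1)$ of its measure, so the hash functions are balanced.

Let $\pi_0=\mu(A_j)=N^{-s+o(1)}$ and $K(x,q)=\sum_j1_{A_j}(x)1_{B_j}(q)\in\{0,1\}$. For a key-query pair in $\mathbb R^{d'}$ we may write $x=\alpha q+\epsilon g'$, with $g'$ independent of $q$. Thus $\Pr[x\in A_j\mid q\in C_j]\ge N^{-\beta-o(1)}$. Replacing $C_j$ by $B_j$ again removes at most a fraction $1/4+o(1)$ of the joint event. Summing over $j$ gives $\pi:=\mathbb EK(x,q)\ge N^{-\beta-o(1)}$.

*Cell contents.* In table $t$, store zero in the last bucket and
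$$z_{t,j}=\frac1{k\pi}\sum_iy_i\,\big((1-\Pi)1_{A_j}\big)(W_tx_i)$$
in bucket $j$. Let $K_0(x,q)=\sum_j(\Pi1_{A_j})(x)1_{B_j}(q)$ and
$$\Phi(x,q)=\frac1{k\pi}\sum_t(K-K_0)(W_tx,W_tq).$$
Then $S(q)=\sum_iy_i\Phi(x_i,q)$. Averaging over the values gives, for a query $q$ generated from $x_1$,
$$\mathbb E\mathcal L=\mathbb E(\Phi(x_1,q)-1)^2+(N-1)\,\mathbb E\Phi(x_2,q)^2.$$

*Other keys.* Condition on $q$ and apply (2) to $x_2$. The second term is at most $3N\pi_0/(2k\pi^2)$, which is $o(1)$ by (6). Similarly $\mathbb E\sum_B\mu(B)z_B^2\le N\pi_0/(k\pi^2)=o(1)$.

*The correct key.* The sum $\sum_tK(W_tx_1,W_tq)$ has mean $k\pi\to\infty$. By (G3), its second moment is at most $k\pi+(1+o(1))(k\pi)^2$. So its contribution to $\Phi$ tends to $1$ in $L^2$. For the correction term, Hölder's inequality and (G2) with $p=1+1/\eta$ give
$$\mathbb EK_0^2\le\sum_j\mu(B_j)^{1-2/p}\,\|\Pi1_{A_j}\|_p^2\le N^{o(1)}\pi_0^2=o(\pi^2),$$
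because $\beta<s$. Hence $\mathbb E\mathcal L=o(1)$.

Finally, round the cells to multiples of $1/(kN)$ and add them modulo $4$. The sum has $O(\log N)$ bits, and it determines $y_I$ whenever $|S(q)-y_I|<1/2$. □

These hash functions can also be trained. Let $z^*$ be the solution above, in rescaled weights. By convexity, gradient flow from zero reaches loss at most $\mathcal L(z^*)+\|z^*\|^2/2$ at time one, which is $o(1)$ in expectation.

## 4 Discussion and Related Works

We found the capacity exponent of one sketch memory layer in three models. These are not lower bounds for general data structures. We do not treat several adaptive memory layers, a nonlinear decoder that also sees the query, arbitrary routers with unbounded weights, or the boundary $c=1$.

The problem and the architecture are due to Panigrahy, Wang and Zaheer (2021). The closest lower bounds come from near neighbor search. Panigrahy, Talwar and Wieder (2010) prove space bounds of the form $N^{1+\Omega(1/k)}$ for $k$ arbitrary probes, which become trivial for polynomial $k$. Their cell sampling argument, which recovers too many values from too few cells, is the starting point of App. A.

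Andoni et al. (2017) prove tight bounds for one probe, for two probes with small cells, and for structures that store explicit lists of points. The endpoint $M=N^{1/\alpha^2}$ of (1) agrees with theirs. We borrow from them the use of hypercontractivity with a free exponent, and of different cap sizes for writing and reading. McCauley (2024) improves on their trade-off by adaptive function inversion, which lies outside our models. For every $\kappa>0$ at which their trade-off applies, (1) demands polynomially more memory than it does.

Writing a value into many cells and reading a sum goes back to Kanerva (1988), whose memory was analyzed by Chou (1989). Claim 3.5 is a memory of this kind. It also removes the low-degree part of the write rule, which controls interference in low dimension.

The condition $k\pi^2\gg N\pi_0$ in Claim 3.5 resembles the threshold for detecting a repeated item in a random stream with little space (Andoni et al., 2008; Lovett and Zhang, 2023). That analogy suggested Claim 3.2. The extra difficulty here is that all the cells may be chosen jointly after seeing the data. Our proof uses three classical devices: extracting fair coins from independent summands (McDonald, 1979), sampling by Poisson arrivals (see Li and El Gamal, 2018), and Lindeberg's replacement method.

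## A Proof of Claim 3.2

Since $\lambda=0$, the $k$ buckets read by a query are independent given its key. For a fresh Gaussian key $x$, the projections $W_tx$ are also independent. We may assume $w\ge1$.

### A.1 Shifts hidden by noise

Write convolution of measures on the group as a product. Let $[u]$ be the point mass at $u$, and $1=[0]$. For a probability law $P$, define
$$\|u\|_P=\|([u]-1)P\|_1 .$$
This measures how visible a shift by $u$ is under the noise $P$. It is symmetric and subadditive in $u$, and convolving $P$ with another law cannot increase it. Also,
$$\|([u]-1)([v]-1)PP'\|_1\le\|u\|_P\|v\|_{P'}.\tag{7}$$
For group elements $\xi_1,\dots,\xi_k$ and $D\subseteq[k]$, put $Q(\xi,D)=\prod_{t\in D}(1+[\xi_t])/2$.

**Lemma A.1.** *(a) Let $Y_1,\dots,Y_k$ be independent group elements with independent copies $Y_t'$. Let $P_{-t}$ be the law of $\sum_{t'\ne t}Y_{t'}$. Then $\sum_t\mathbb E\|Y_t-Y_t'\|_{P_{-t}}^2\le8w$.*

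*(b) Let $\xi$ have independent coordinates, and let $\xi'$ be an independent copy. Let $D$ contain each $t$ independently with probability $\zeta$. Then $\sum_t\mathbb E\|\xi'_t\|^2_{Q(\xi,D)}\le16w/\zeta$.*

*Proof.* (a) Let $Y=\sum_tY_t$ have law $P$. Pinsker's inequality gives $\mathbb E\|[Y_t]P_{-t}-P\|_1^2\le2\,\mathrm I(Y_t;Y)$. By independence, these mutual informations sum to at most $w$. The triangle inequality costs a factor $4$.

(b) Fix $\xi$ and $D$, and apply (a) with $Y_t$ uniform on $\{0,\xi_t\}$. This gives $\sum_{t\in D}\|\xi_t\|^2_{Q(\xi,D\setminus t)}\le16w$. The event $t\in D$, the element $\xi_t$ and the law $Q(\xi,D\setminus t)$ are independent. Take expectations, replace $\xi_t$ by $\xi_t'$, and use $\|\cdot\|_{Q(\xi,D)}\le\|\cdot\|_{Q(\xi,D\setminus t)}$. □

### A.2 Drawing buckets from short lists

Let $n=\lceil N^{1-2\delta}/k\rceil$. By (3), $kn\le2N^{1-2\delta}$.

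**Lemma A.2.** *Each table has families of buckets $\mathcal B_1,\dots,\mathcal B_J$, with $J=O(\log N)$, and a procedure for drawing a bucket $B\sim\nu_x$. The procedure depends on $x$ only through $W_tx$ and has two properties.*

1. *Some runs are declared* regular*. A regular run first picks $j$ and a set $\mathcal S\subseteq\mathcal B_j$ with $|\mathcal S|\ge|\mathcal B_j|/n$. It then picks $B$ uniformly from $\mathcal S$.*
2. *For Gaussian $x$, every bucket $B_0$ satisfies $\Pr[\text{regular},\ B=B_0]\ge\mu(B_0)/(2J)$.*

*Proof.* Let $\mathcal B_1$ contain all the buckets. Given $x$, rank $\mathcal B_j$ by decreasing $\nu_x$, breaking ties in a fixed order. Call a bucket *exposed* if its rank is at most $|\mathcal B_j|/n$. Over Gaussian $x$, at least half of the buckets are exposed with probability at most $2/n$. Remove these to form $\mathcal B_{j+1}$, and stop when none remain.

To draw a bucket, pick $j$ uniformly. Let $v_1\ge v_2\ge\cdots$ be the ranked probabilities in $\mathcal B_j$, followed by $0$. For each $l>|\mathcal B_j|/n$, with probability $l(v_l-v_{l+1})$ declare the run regular and let $\mathcal S$ be the top $l$ buckets. Given $j$, this selects each bucket $B$ with probability at most $\nu_x(B)$, with equality for the unexposed members of $\mathcal B_j$. Use the remaining probability to complete the law to $\nu_x$.

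Suppose $B_0$ is removed in round $j$, and write $\mu_0=\mu(B_0)$. By Hölder's inequality and (4),
$$\mathbb E[\nu_x(B_0);\ B_0\text{ exposed}]\le\mu_0\big(\mu_0^{a-1}(2/n)^\theta\big)^{1/(1+\theta)}.$$
Balance and (3) give $\mu_0^{a-1}\le N^{\theta-4\delta+o(1)}/k$, while $n^\theta\ge N^{\theta-2\delta}/k$. So the right side is at most $\mu_0/2$, which proves property 2. □

The *partner* $B'$ of $B$ is a second uniform draw from $\mathcal S$ in a regular run. In any other run, $B'=B$. Both have law $\nu_x$. The *step* of the run is $z_B-z_{B'}$.

A *list* consists of an infinite sequence of independent uniform members of $\mathcal B_j$, for every table and every $j$. It is independent of the data. The first entry lying in $\mathcal S$ is a uniform draw from $\mathcal S$.

To *record* a list is to write down the contents of the first $\lceil n\ln^2N\rceil$ entries of each sequence. This takes $N^{1-2\delta+o(1)}$ bits. A draw falls outside the recorded part with probability at most $e^{-\ln^2N}$. We make only polynomially many draws, so we may ignore this event.

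### A.3 The simulation

**Step 1: adding noise that does not depend on the queried key.** Run Lemma A.2 in every table on a fresh Gaussian key, and let $\xi'_1,\dots,\xi'_k$ be the steps. Let $D$ contain each table independently with probability $\zeta=1/(w\ln N)$. Put $Q=Q(\xi',D)$ and $\bar Q=Q(-\xi',D)$. The law $\bar Q$ is a translate of $Q$, so $\|\cdot\|_{\bar Q}=\|\cdot\|_Q$.

Let $P^{(i)}$ be the law of the sketch given the data and $I=i$. We show that
$$\mathbb E\|P^{(I)}Q\bar Q-P^{(I)}\|_1=o(1).\tag{8}$$

Run Lemma A.2 on $x_I$, using two lists for the draws from $\mathcal S$, and let $\xi$ be the steps. Choosing between each bucket and its partner by a fair coin reproduces the law of the sketch. So $P^{(I)}$ is a mixture of translates of $Q(\xi,[k])$. The left side of (8) is therefore at most $\mathbb E\Delta$, where
$$\Delta=\|Q(\xi,[k])\,(Q\bar Q-1)\|_1\le2 .$$

Let $\omega$ consist of $\xi'$ and the records of the two lists. It has $o(N)$ bits. The quantity $\Delta$ is a function of $x_I$, the lists, $\omega$ and independent coins. The keys are independent of each other and of the lists, so $\sum_i\mathrm I(x_i;\text{lists},\omega)=o(N)$. By Pinsker's inequality, replacing $x_I$ by another fresh Gaussian key changes $\mathbb E\Delta$ by $o(1)$.

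After this replacement, and given the data, $\xi$ and $\xi'$ are independent copies with independent coordinates. Moreover,
$$Q\bar Q=\prod_{t\in D}\Big(1-\tfrac14([\xi'_t]-1)([-\xi'_t]-1)\Big).$$
Split $[k]$ into $D_1$ and $D_2$ by fair coins. Telescoping the product and using (7) gives
$$\Delta\le\frac14\sum_{t\in D}\|\xi'_t\|_{Q(\xi,D_1)}\|\xi'_t\|_{Q(\xi,D_2)}.$$
By Cauchy–Schwarz and Lemma A.1(b), $\mathbb E\Delta\le8\zeta w=o(1)$. This proves (8).

**Step 2: predicting every cell.** For each bucket $B$, draw a *predictor* $B^*$ from the law of the partner, conditioned on a regular run that selects $B$, for a fresh Gaussian key. To do so, draw $(j,\mathcal S)$ from its conditional law and then use a third list. Recording that list reveals every $z_{B^*}$.

Put $u_B=z_B-z_{B^*}$ and $\mathcal E=\sum_B\mu(B)\|u_B\|_Q^2$. Given the data, the predictors are independent of $Q$. Property 2 of Lemma A.2 and Lemma A.1(b) give
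$$\mathbb E\,\mathcal E\le O(\log N)\cdot16w/\zeta=N^{o(1)}.\tag{9}$$

**Step 3: sampling corrections.** Call $B$ *lost* for $i$ if $\nu_i(B)>N\mu(B)$. Define
$$p_B=\frac{N^{\delta-1}}{\mu(B)}\sum_{i:\ B\text{ not lost for }i}\nu_i(B)^2 .$$
These rates depend on the keys only. By (3) and (5),
$$\mathbb E\sum_Bp_B\le N^{1-3\delta},\qquad\Pr[\text{the query reads a lost bucket}]\le N^{-4\delta}.\tag{10}$$

A bucket that is not lost for $i$ is *light* if $\nu_i(B)\le p_B$, and *heavy* otherwise. Let
$$\Gamma_{i,t}=\sum_{B\text{ heavy in table }t}\frac{\nu_i(B)^2}{p_B}\|u_B\|_Q^2,\qquad\Gamma_i=\sum_t\Gamma_{i,t}.$$
The definitions and (9) give
$$\sum_{B\text{ heavy in table }t}\nu_i(B)\|u_B\|_Q^2\le\Gamma_{i,t},\qquad\mathbb E\,\Gamma_I\le N^{-\delta}\,\mathbb E\,\mathcal E\le N^{-\delta+o(1)}.\tag{11}$$

Give each bucket an independent Poisson arrival process of rate $p_B$, and an independent count $n_B\sim\mathrm{Poisson}(p_B)$. Record $z_B$ if $B$ arrives before time $\ln^2N$ or if $n_B>0$. For index $i$, simulate table $t$ as follows.

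1. Keep each arrival of a light bucket with probability $\nu_i(B)/p_B$. For all other buckets, use fresh arrivals of rate $\nu_i(B)$ instead. The first bucket $B$ to arrive has law $\nu_i$. It arrives before time $\ln^2N$ except with negligible probability.
2. Let $X_t=z_B$ if this bucket is light, and $X_t=z_{B^*}$ otherwise.
3. Independently, let $U_t$ be the sum of $\mathrm{Poisson}(n_B\nu_i(B)/p_B)$ copies of $u_B$, over all heavy buckets $B$ of the table.
4. Output $X_t+U_t$.

This uses only the keys and recorded contents.

**Step 4: accuracy of the simulation.** Fix the data, $i$, $Q$ and the predictors. Let $P_t^0$ be the law of $X_t$, and $\widehat P_t$ the law of $X_t+U_t$. The simulated tables are independent.

Let $P_t$ be the law of the true cell read from table $t$, except that a lost bucket returns its predictor's content. In this step, sums over $B$ range over the heavy buckets of table $t$. We have
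$$P_t=P_t^0+\sum_B\nu_i(B)([u_B]-1)[z_{B^*}].$$

Let $v_1,v_2,\dots$ be the summands of $U_t$. Telescoping twice shows that $[U_t]-1-\sum_l([v_l]-1)$ is a sum of translates of $([v_l]-1)([v_{l'}]-1)$, one for each $l<l'$. The expected number of copies of $u_B$ is $\nu_i(B)$. Hence
$$\widehat P_t-P_t=\sum_B\nu_i(B)([u_B]-1)\big(P_t^0-[z_{B^*}]\big)+\mathrm{Rem}_t,\tag{12}$$
where (7), the Poisson moment formulas and (11) give
$$\|\mathrm{Rem}_t\,Q\bar Q\|_1\le\mathbb E\sum_{l<l'}\|v_l\|_Q\|v_{l'}\|_Q=\frac12\Big(\sum_B\nu_i(B)\|u_B\|_Q\Big)^2+\frac12\Gamma_{i,t}\le\Gamma_{i,t}.$$
Adding the diagonal terms shows also that $\mathbb E\|U_t\|_Q^2\le3\Gamma_{i,t}$.

For $\sigma\in[0,1]$, let $P_{t,\sigma}=(1-\sigma)P_t+\sigma\widehat P_t$. Put $R_t=\prod_{t'\ne t}P_{t',\sigma}$ and $|u|_t=\|u\|_{R_tQ}$. Then $|u|_t$ is at most both $\|u\|_{R_t}$ and $\|u\|_Q$.

By (11) and the bound on $U_t$, a sample $Y_t\sim P_{t,\sigma}$ can be coupled with $X_t$ so that $\mathbb E\|Y_t-X_t\|_Q^2\le3\Gamma_{i,t}$. Apply Lemma A.1(a) to the $Y_t$. For independent copies $X'_t$, the triangle inequality gives
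$$\sum_t\mathbb E|X_t-X_t'|_t^2\le3(8w+6\Gamma_i).$$

Now differentiate in $\sigma$ and use (12):
$$\Big\|\frac{d}{d\sigma}\,Q\bar Q\prod_tP_{t,\sigma}\Big\|_1\le\Gamma_i+\sum_t\sum_B\nu_i(B)\|u_B\|_Q\,\mathbb E|X_t-z_{B^*}|_t .$$
The copy $X'_t$ equals $z_{B^*}$ whenever it draws the heavy bucket $B$. So by Cauchy–Schwarz and (11), the right side is at most
$$\Gamma_i+\sqrt{\Gamma_i(24w+18\Gamma_i)}.$$
By (11), this has expectation $o(1)$ over everything we fixed. Integrating over $\sigma$, and then using (10) and (8), we obtain
$$\mathbb E\Big\|Q\bar Q\prod_t\widehat P_t-P^{(I)}\Big\|_1=o(1).\tag{13}$$

**Step 5: counting bits.** Form a message from $\xi'$, the record of the third list, the cells recorded in Step 3, and the decoder's $o(N)$ extra bits. By (10) its expected length is $o(N)$. Its length is determined by the keys and the sampling randomness, which are independent of the values. Given these, the message therefore has mutual information $o(1)$ with $y_i$, on average over $i$. By Pinsker's inequality, no rule that uses only the message, the keys, the randomness and $I$ predicts $y_I$ with probability above $1/2+o(1)$.

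One such rule adds the simulated tables to a sample from $Q\bar Q$ and runs the decoder on the result. By (13), its success probability differs from that of the decoder on the true sketch by $o(1)$. This proves Claim 3.2. □
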